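# A Short Proof of the Two-Cluster Spectral Gap Formula for Random Walks with Uniform Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work gives a short proof of a theorem of Avrachenkov, Ribeiro and Towsley. If a graph consists of two weakly linked, internally connected clusters of equal average degree $\bar d$, then uniform restarts of small weight $\alpha$ multiply the second eigenvalue of the random walk by approximately $1-\alpha/\bar d$. The original proof composes two perturbation expansions, one of them at a double eigenvalue. Ours evaluates a Rayleigh quotient at one vector and completes a square. It gives an explicit error bound for every $\alpha\ge0$, in terms of $\alpha$, the coupling between the clusters and their own spectral gaps.

**Key-words:** Random Walk, Uniform Restart, Spectral Gap, Rayleigh Quotient, Network Sampling

## 1 Introduction

A network that is too large to download is often studied by running a random walk (RW) on it. The quality of the samples depends on the *spectral gap* $\delta=1-\lambda_2$, where $\lambda_2$ is the second largest eigenvalue of the transition matrix $P$. Weakly linked clusters make this gap small. As a remedy, Avrachenkov, Ribeiro and Towsley [3] introduced the random walk with uniform restarts (RWuR), obtained by adding $\alpha/n$ to every entry of the $n\times n$ adjacency matrix.

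Their main result [3, Theorem 2.3] concerns two clusters with edge sets $E_1,E_2$, a common average degree $\bar d$, and a coupling of strength $\varepsilon$. It states that the second eigenvalue of RWuR is

$$\hat\lambda_2(\alpha)=\Big(1-\frac{\alpha}{\bar d}\Big)\lambda_2+o(\alpha)+O(\varepsilon,|E_1|^{-1},|E_2|^{-1}).\tag{1}$$

The proof in [3] first expands an eigenpair in powers of $\alpha$. It then expands the left and right Fiedler vectors in powers of $\varepsilon$ at a double eigenvalue, solves the left and right eigenproblems of an aggregated generator, and substitutes the solutions into the first expansion. Avrachenkov and Bogdanov [2] later gave a symmetric version of the first expansion, but did not revisit (1). We know of no other proof of (1).

*Our contribution is a proof of (1) that uses no perturbation expansion and no Fiedler vector.* A test vector that is constant on each cluster shows that the gap of RWuR is at most about $\alpha/\bar d$. Moving a distance $s$ away from this vector costs order $s^2$ on the edges inside the clusters and saves at most $2\alpha s$ on the restart edges. The net saving is $O(\alpha^2)$, so the test vector is nearly optimal.

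The ingredients are classical. The test vector is the one behind the normalized cut of Shi and Malik [8], and Zhang and Rohe [9] bound cuts of the same modified graph in a similar way. Applying a Poincaré inequality in each cluster is the starting point of Markov chain decomposition [6, 7]. The general decomposition bound [6, Theorem 1] loses a factor of three, however, and so does not identify the coefficient in (1).

### Spectral Gap and the Rayleigh Quotient

The only outside result we need is Rayleigh's principle [1, Chapter 3]. The RW with symmetric weights $b_{ij}\ge0$ and positive degrees $b_i=\sum_j b_{ij}$ has spectral gap

$$\min_{f\text{ nonconstant}}\ \frac{\sum_{i<j}b_{ij}(f_i-f_j)^2}{\min_{c\in\mathbb R}\sum_i b_i(f_i-c)^2}.\tag{2}$$

Let $G=(V,E)$ be an undirected graph with $n\ge2$ nodes, weights $a_{ij}\ge0$ and degrees $d_i\ge1$. For an unweighted graph this means that no node is isolated. For a weighted graph it is a normalization, since multiplying the weights and $\alpha$ by a common factor changes neither walk.

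Put $\langle f,h\rangle=\sum_i d_if_ih_i$ and $\|f\|^2=\langle f,f\rangle$. Let $H=\{f:\langle f,\underline1\rangle=0\}$, where $\underline1$ is the all-ones vector, and let $\mathbb S$ be the unit sphere of $H$. The original edges and the restart edges give the quadratic forms

$$\mathcal E(f)=\sum_{i<j}a_{ij}(f_i-f_j)^2,\qquad U(f)=\frac1n\sum_{i<j}(f_i-f_j)^2=\sum_if_i^2-\frac1n\Big(\sum_if_i\Big)^2.$$

Note that $0\le U(f)\le\|f\|^2$. The quotient in (2) is unchanged by shifting and scaling $f$. Hence the gap $\delta(\alpha)=1-\hat\lambda_2(\alpha)$ of RWuR is

$$\delta(\alpha)=\min_{f\in\mathbb S}\frac{\mathcal E(f)+\alpha U(f)}{N_\alpha(f)},\qquad N_\alpha(f)=\min_c\sum_i(d_i+\alpha)(f_i-c)^2\in[1,1+\alpha].\tag{3}$$

The lower bound on $N_\alpha$ comes from dropping $\alpha$, and the upper bound from taking $c=0$.

## 2 Increasing the spectral gap by restart

Theorems 2.1–2.3 are numbered as in [3]. The first two are included for completeness. *The proof of the main result, Theorem 2.3, uses neither of them.*

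**Theorem 2.1** *If $G$ is $d$-regular, the eigenvalues of RWuR and RW satisfy $\hat\lambda_k(\alpha)=\frac{d}{d+\alpha}\lambda_k$ for $k=2,\dots,n$.*

**Proof.** The subspace $H$ is invariant under $P$ and here consists of the vectors with zero sum. The restart term annihilates these vectors, so RWuR acts on $H$ as $\frac d{d+\alpha}P$. □

For an arbitrary graph, the first-order term follows from (3) by Danskin's argument for differentiating a minimum [4].

**Theorem 2.2** *For fixed $G$ there is $v\in\mathbb S$ with $Pv=\lambda_2v$ such that, as $\alpha\downarrow0$,*

$$\hat\lambda_2(\alpha)=\Big(1-\alpha\sum_iv_i^2\Big)\lambda_2+\frac\alpha n\Big(\sum_iv_i\Big)^2+o(\alpha).$$

This is formula (11) of [3], with left eigenvector $u_i=d_iv_i$.

**Proof.** On $\mathbb S$ we have $N_\alpha(f)=1+\alpha\sum_if_i^2-\alpha^2(\sum_if_i)^2/\sum_i(d_i+\alpha)$. So the quotient in (3) is $\mathcal E+\alpha Q+O(\alpha^2)$ uniformly, where $Q(f)=U(f)-\mathcal E(f)\sum_if_i^2$. The minimizers of $\mathcal E$ on $\mathbb S$ form a compact set $F$ of $\lambda_2$-eigenvectors. Let $v$ minimize $Q$ on $F$, and let $f_\alpha$ minimize $\mathcal E+\alpha Q$ on $\mathbb S$. Then

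$$\delta+\alpha Q(f_\alpha)\le\mathcal E(f_\alpha)+\alpha Q(f_\alpha)\le\delta+\alpha Q(v).$$

As $\alpha\downarrow0$, all limit points of $f_\alpha$ therefore lie in $F$, which gives $\liminf Q(f_\alpha)\ge Q(v)$. Thus $\delta(\alpha)=\delta+\alpha Q(v)+o(\alpha)$. Substituting $\mathcal E(v)=1-\lambda_2$ gives the claim. □

We now turn to clustered graphs. Let $V$ be partitioned into sets $C_1,C_2$ of sizes $n_1,n_2\ge2$ that induce connected subgraphs $G_k=(C_k,E_k)$. Let $P_k$ be the transition matrix of the RW on $G_k$, and $\delta_k>0$ its gap. Write $d_i^\circ$ for the degree of node $i$ inside its cluster, so that $2|E_k|=\sum_{i\in C_k}d_i^\circ$ when edges are counted with their weights. The model of [3] is

$$P=\begin{bmatrix}P_1&0\\0&P_2\end{bmatrix}+\varepsilon C.$$

Connectedness of the $G_k$ is also assumed there, through the requirement that the block matrix have exactly two independent eigenvectors with eigenvalue one.

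Row $i$ of $\varepsilon C$ has absolute sum $2(1-d_i^\circ/d_i)$. We scale $C$ so that its largest absolute row sum is 2. Then $\varepsilon=\max_i(1-d_i^\circ/d_i)<1$ is the largest probability of leaving a cluster in one step. Let $w$ be the total weight of the edges between the clusters, and set

$$W_k=\sum_{i\in C_k}d_i=2|E_k|+w,\qquad \phi=\frac w{W_1}+\frac w{W_2},\qquad \gamma=(1-\varepsilon)\min(\delta_1,\delta_2)>0.$$

Since $w\le\varepsilon W_k$, the normalized cut $\phi$ satisfies

$$\phi\le2\varepsilon\qquad\text{and}\qquad\phi\le\frac w2\big(|E_1|^{-1}+|E_2|^{-1}\big).\tag{4}$$

**Theorem 2.3** *Suppose that the connected clusters $G_1,G_2$ have the same average degree $\bar d=2|E_k|/n_k\ge1$. Then, for every $\alpha\ge0$,*

$$\Big|\hat\lambda_2(\alpha)-\Big(1-\frac\alpha{\bar d}\Big)\lambda_2\Big|\le\Big(1+\frac1\gamma\Big)\alpha^2+(1+\alpha)\phi.$$

The condition $\bar d\ge1$ is automatic for unweighted graphs and is otherwise again a normalization. By (4), the theorem gives (1) with $O(\alpha^2)$ in place of $o(\alpha)$. This holds for fixed blocks $P_k$, as in the expansions of [3], and also uniformly over all graphs with $\gamma$ bounded away from zero.

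**Proof.** Put $\rho=1/W_1+1/W_2$ and

$$g=\frac1{\sqrt\rho}\Big(\frac{\mathbf 1_{C_1}}{W_1}-\frac{\mathbf 1_{C_2}}{W_2}\Big)\in\mathbb S.$$

The two values of $g$ differ by $\sqrt\rho$. Hence $\mathcal E(g)=\phi$ and $\kappa:=U(g)=\rho\, n_1n_2/n$, with $\kappa\le\|g\|^2=1$.

Take any $f\in\mathbb S$. The vectors that are constant on each cluster are spanned by $\underline1$ and $g$, so their distance from $f$ is $s=\sqrt{1-\langle f,g\rangle^2}$. Let $\mathcal E^\circ$ be the part of $\mathcal E$ that comes from edges inside the clusters. Apply (2) to each $G_k$, and let $z$ equal the optimal constant $c$ on each cluster. Since $d_i^\circ\ge(1-\varepsilon)d_i$,

$$\mathcal E(f)\ge\mathcal E^\circ(f)\ge\min(\delta_1,\delta_2)\sum_id_i^\circ(f_i-z_i)^2\ge\gamma\|f-z\|^2\ge\gamma s^2.\tag{5}$$

The Cauchy–Schwarz inequality for the form $U$ gives

$$|U(f)-\kappa|\le\sqrt{U(f-g)\,U(f+g)}\le\|f-g\|\,\|f+g\|=2s.\tag{6}$$

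Completing the square, we get

$$\mathcal E(f)+\alpha U(f)\ge\alpha\kappa+\gamma s^2-2\alpha s\ge\alpha\kappa-\alpha^2/\gamma.$$

By (3), therefore, $\delta(\alpha)\ge(\alpha\kappa-\alpha^2/\gamma)/(1+\alpha)$. Taking $f=g$ in (3) bounds $\delta(\alpha)$ from above. As $\kappa\le1$, we obtain

$$\alpha\kappa-\Big(1+\frac1\gamma\Big)\alpha^2\le\delta(\alpha)\le\alpha\kappa+\phi.\tag{7}$$

In particular, $\alpha=0$ gives $0\le\delta\le\phi$.

It remains to use the common average degree. The number

$$\bar d\kappa=\frac{1/W_1+1/W_2}{1/(\bar dn_1)+1/(\bar dn_2)}$$

lies between the two ratios $\bar dn_k/W_k=1-w/W_k$. So both $\bar d\kappa$ and $\lambda_2$ belong to $[1-\phi,1]$. Now write

$$\hat\lambda_2(\alpha)-\Big(1-\frac\alpha{\bar d}\Big)\lambda_2=\big[\delta+\alpha\kappa-\delta(\alpha)\big]+\frac\alpha{\bar d}\big[\lambda_2-\bar d\kappa\big].\tag{8}$$

In absolute value, the first term is at most $\phi+(1+1/\gamma)\alpha^2$ by (7), and the second is at most $\alpha\phi$. □

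The calculation in [3] shows slightly more than (1) states, because its coupling error carries a factor $\alpha$. Inequalities (5) and (6) give this refinement too.

**Theorem 2.4** *Under the assumptions of Theorem 2.3, for every $\alpha\ge0$,*

$$\Big|\hat\lambda_2(\alpha)-\Big(1-\frac\alpha{\bar d}\Big)\lambda_2\Big|\le2\Big(1+\frac1\gamma\Big)\alpha(\alpha+2\varepsilon).$$

**Proof.** See the Appendix. □

## 3 Examples

**Order of the error:** Join two copies of a connected $\bar d$-regular graph by a perfect matching whose edges have weight $b$. The result is regular of degree $\bar d+b$, and $\varepsilon=b/(\bar d+b)$. Theorem 2.1 gives

$$\hat\lambda_2(\alpha)-\Big(1-\frac\alpha{\bar d}\Big)\lambda_2=\frac{\alpha(\alpha+b)}{\bar d(\bar d+b+\alpha)}\,\lambda_2,$$

where $\lambda_2\ge1-2\varepsilon$. Letting $\alpha$ and $b$ tend to zero shows that the order $\alpha(\alpha+\varepsilon)$ in Theorem 2.4 cannot be improved.

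**Unequal average degrees:** The derivation of (7) did not use equality of the average degrees. Let $D_k=W_k/n_k$ and $D=(W_1+W_2)/n$ be the averages of $d_i$ over $C_k$ and over $V$. Then (7) holds for any two connected clusters, with $\kappa=D/(D_1D_2)$.

## 4 Conclusions and Future Work

We derived the two-cluster formula of [3] from Rayleigh's principle, one test vector and the Cauchy–Schwarz inequality. The error bounds are explicit and involve no separate dependence on the number of nodes or the maximum degree. They weaken when a cluster itself mixes slowly, since $\gamma$ is then small. A natural next step is to treat such graphs by splitting the clusters further.

## Appendix: Proof of Theorem 2.4

We keep the notation of the proof of Theorem 2.3 and put $\eta=\alpha+2\varepsilon$. For $\beta\in\{0,\alpha\}$, let $\nu_\beta$ be the minimum of $\mathcal E+\beta U$ on $\mathbb S$, attained at $f_\beta$. Then $\nu_0=\delta$, and testing with $g$ gives $0\le\nu_\beta\le\eta$. Testing each minimum with the other minimizer gives

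$$\alpha U(f_\alpha)\le\nu_\alpha-\delta\le\alpha U(f_0).\tag{9}$$

We bound the distance $s$ for $f=f_\beta$ by the argument of Davis and Kahan [5], which here takes one line. Let $L$ and $T$ be the positive semidefinite operators on $H$ with quadratic forms $\mathcal E^\circ$ and $\mathcal E-\mathcal E^\circ+\beta U$. Then $Lg=0$ and $(L+T)f=\nu_\beta f$. For every vector $x$,

$$\mathcal E(x)-\mathcal E^\circ(x)\le2\sum_i(d_i-d_i^\circ)x_i^2\le2\varepsilon\|x\|^2.$$

So the spectrum of $T$ lies in $[0,\eta]$, and $\|\nu_\beta I-T\|\le\eta$. The vector $h=f-\langle f,g\rangle g$ has norm $s$. By (5),

$$\gamma s^2\le\langle f,Lf\rangle=\langle h,Lf\rangle=\langle h,(\nu_\beta I-T)f\rangle\le\eta s.$$

Thus $s\le\eta/\gamma$ for both minimizers, and (6) and (9) give $|\nu_\alpha-\delta-\alpha\kappa|\le2\alpha\eta/\gamma$.

By (3), $0\le\nu_\alpha-\delta(\alpha)\le\alpha\nu_\alpha\le\alpha\eta$. The first term of (8) is therefore at most $(1+2/\gamma)\alpha\eta$ in absolute value, and the second is at most $\alpha\phi\le\alpha\eta$. Adding the two bounds proves the theorem. □
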